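\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{discussion}{Discussion}
\newcommand{\bX}{\mathsf{X}}\newcommand{\bU}{\mathsf{U}}
\newcommand{\bY}{\mathsf{Y}}\newcommand{\bZ}{\mathsf{Z}}
\newcommand{\bE}{\mathbb{E}}\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}\newcommand{\bF}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathfrak{D}_{\rm KL}}\newcommand{\TV}{{\rm TV}}

\title{Sharp Memory--Inference Error Tradeoffs for POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
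\maketitle

\begin{abstract}
We determine how much memory is needed to filter and to control a partially observed Markov decision process (POMDP). Let $d$ be the number of hidden states, $H=1/(1-\gamma)$ the effective horizon, and $N$ the number of internal states of the controller. In the worst case over POMDPs, the smallest achievable inference error has order $\min\{1,\sqrt H\,N^{-1/(d-1)}\}$, and the smallest achievable loss in normalized value has order $\min\{1,H\,N^{-2/(d-1)}\}$. The upper and lower bounds match up to factors that depend only on $d$, and no ergodicity or observability is assumed. The lower bounds hold even for randomized controllers with a clock. They follow from a sharp bound for summing random vectors in a stream, which we prove by touching the cost-to-go with paraboloids. The memories that attain these rates depend on the model, and we show that they must: an internal state representation that is fixed in advance needs $2^{\Omega(H)}$ states, already with $23$ hidden states and $O(\log H)$ observations.
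\end{abstract}

\section{Introduction}

A controller for a partially observed system must summarize its past. The belief state is a lossless summary \cite{SS}, but it takes a continuum of values. A finite-state controller keeps one of $N$ internal states instead, and updates it after each observation.

Cayci, He and Srikant \cite{CHS} analyzed natural actor-critic for such controllers. Their guarantee contains an \emph{inference error}, which measures how well the belief can be recovered from the internal state and which no amount of data removes. They point out that the choice of internal state trades memory against this error. They quantify the tradeoff for sliding windows under a minorization condition, where the number of internal states is exponential in the mixing time.

This leaves three questions. What is the best tradeoff over all internal state representations? How much reward does limited memory really cost? Can a representation chosen without knowledge of the model do much better than a window? In this paper, we answer all three.

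\subsection{Main Contributions}

\textbullet~\textbf{The optimal memory--inference error tradeoff.} In the worst case, inference error $\eta$ requires $\Theta_d((H/\eta^2)^{(d-1)/2})$ internal states (Theorem~\ref{thm:inf}). One representation attains this bound under all policies at once.

\textbullet~\textbf{The optimal memory--performance tradeoff.} In the worst case, normalized loss $\epsilon$ requires $\Theta_d((H/\epsilon)^{(d-1)/2})$ internal states (Theorem~\ref{thm:val}). This is sharp in the accuracy and the horizon jointly. Under the minorization condition of \cite{CHS}, the number of states needed is polynomial in the mixing time for fixed $d$ (Proposition~\ref{prop:mix}).

\textbullet~\textbf{A sharp lower bound for streaming summation.} Estimating a sum of $T$ independent random vectors in $\bR^k$ to within $\eta\sqrt T$ takes $\Omega_k((\sqrt T/\eta)^k)$ states (Theorem~\ref{thm:sum}). This is the main technical result, and it yields both lower bounds above.

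\textbullet~\textbf{The limit of model-independent memory.} Every representation that is fixed in advance needs $\Omega(H)$ bits on a family of small POMDPs in which three internal states suffice (Theorem~\ref{thm:frozen}). The sliding window matches this up to a factor $O(\log\log H)$.

\subsection{Related Work}

\textbf{Sliding windows:} Windows are near-optimal when the filter forgets its initial condition \cite{KY,GMR,CHS,AES,JK}. These bounds do not grow with $d$, or grow mildly. They concern one particular memory and do not say what other memories can achieve.

\textbf{General finite-state controllers:} Grid and point-based methods have error bounds that are linear in the mesh of the belief grid, which gives the rate $N^{-1/(d-1)}$ \cite{Lov,PGT,SYL}. The closest work on fundamental limits is by Kutay, Eryilmaz and Shroff \cite{KES}. They prove an instance-dependent converse from Fano's inequality, show that it is tight in a tracking example, and analyze a belief quantizer under a stability condition. Their results do not give a minimax rate in $N$ and $H$.

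Our upper bounds combine known ideas. Convex bodies can be approximated by polytopes at the rate $N^{-2/(d-1)}$ \cite{Dud,NNR}, and this rate has been used for value functions in \cite{GMQ}. Replacing a controller node by a random mixture of nodes is due to \cite{PB}. Coverings of the simplex in relative entropy are studied in \cite{Tang}.

\textbf{Inference with limited memory:} The subject goes back to \cite{HC}. Braverman, Garg and Woodruff \cite{BGW} proved by information complexity that the majority of $T$ coin flips requires $\Omega(\log T)$ bits, and treated several coins at once. Braverman, Garg and Zamir \cite{BGZ} found the bias at which polynomially many states become necessary. These results determine the number of \emph{bits} up to a constant factor. Theorem~\ref{thm:sum} determines the number of \emph{states} up to a constant factor. Its proof adapts the Alexandrov--Bakelman--Pucci method from elliptic regularity theory \cite{CC,Sav}.

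\textbf{Fixed memories:} Memory traces, linear recurrences and frozen recurrent networks have been studied as alternatives to windows \cite{EMV,ZEK,WHJ}. Theorem~\ref{thm:frozen} applies to every finite-precision memory of this kind whose update does not depend on the model.

\subsection{Notation}
We write $\Sigma(\mathsf S)$ for the set of distributions on a finite set $\mathsf S$, $\|\cdot\|_\TV$ for total variation, and $\KL$ for relative entropy. The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th coordinate vector. Logarithms are natural unless a base is shown. Inequalities between vectors hold entrywise. A subscript on $O$, $\Omega$ or $\Theta$ lists the parameters on which the implied constant may depend.

\section{POMDPs, Internal States and Inference Error}

A POMDP has finite sets $\bX,\bY,\bU$ of hidden states, observations and actions, with $|\bX|=d\ge2$. It evolves by
\[
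X_0\sim\vartheta,\qquad Y_t\sim\Phi(\cdot|X_t),\qquad X_{t+1}\sim\cP(\cdot|X_t,U_t),
\]
and pays the reward $r(X_t,U_t)\in[0,1]$. We take $\gamma\in[1/2,1)$ and set $H=1/(1-\gamma)$.

\subsection{Beliefs and Value Functions}
A policy draws $U_t$ as a randomized function of $(Y_0^t,U_0^{t-1})$. The belief $b_t$ is the conditional law of $X_t$ given this history. The \emph{value vector} of a policy $\pi$ is
\[
\alpha^\pi(x)=\bE^\pi\Big[\sum_{t\ge0}\gamma^tr(X_t,U_t)\,\Big|\,X_0=x\Big],
\]
and the optimal value from a prior $b$ is $\cV^*(b)=\max_\pi\langle\alpha^\pi,b\rangle$.

\subsection{Finite-State Controllers}

\begin{definition}
An \emph{internal state representation} $(\bZ,\nu,\varphi)$ consists of a finite set, an initial law and a kernel. It generates $Z_0\sim\nu$, independently of $X_0$, and $Z_{t+1}\sim\varphi(\cdot|Z_t,Y_t,U_t)$. A \emph{controller} adds a kernel $\pi$ and draws $U_t\sim\pi(\cdot|Y_t,Z_t)$. A \emph{decoder} draws an estimate $\hat b_t\in\Sigma(\bX)$ from a kernel that depends on $(Y_t,Z_t)$. These objects are \emph{stationary} if their kernels do not depend on $t$, and \emph{clocked} if they may.
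\end{definition}

\begin{definition}
The normalized \emph{inference error} and \emph{loss} are
\[
\cE=(1-\gamma)\sum_{t\ge0}\gamma^t\,\bE\|b_t-\hat b_t\|_\TV,\qquad
\cL=(1-\gamma)\big(\cV^*(\vartheta)-\langle\alpha^\pi,\vartheta\rangle\big).
\]
\end{definition}

Both lie in $[0,1]$. The inference error of \cite{CHS} is $H\cE$ for a particular decoder. All our upper bounds use stationary objects, and all our lower bounds allow clocked ones.

\section{Memory Tradeoffs for Finite-State Controllers}

In this section, $C$ is an absolute constant and $c_d>0$ depends only on $d$. The statements hold for all $d\ge2$, $N\ge1$ and $\gamma\in[1/2,1)$.

\subsection{The Memory--Inference Error Tradeoff}

\begin{theorem}[Optimal inference error]\label{thm:inf}\leavevmode
\begin{enumerate}
\item[(a)] Every POMDP with $d$ hidden states has a stationary representation with at most $N$ states, and a stationary decoder, such that
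\[
\cE\le C\sqrt H\,N^{-1/(d-1)}
\]
under every policy, including policies that use all past observations, actions and internal states. The representation and the decoder do not depend on $r$ or $\gamma$.
\item[(b)] There is a POMDP with $d$ hidden states in which every clocked controller with at most $N$ states, with any clocked decoder, has
\[
\cE\ge c_d\min\{1,\sqrt H\,N^{-1/(d-1)}\}.
\]
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendix~\ref{app:lower}.

\begin{discussion}
The factor $N^{-1/(d-1)}$ is the error of quantizing the belief once. The factor $\sqrt H$ is the cost of quantizing again at every step. Part (a) uses a randomized rounding rule under which the errors add up in relative entropy, even when the policy reacts to them. Part (b) shows that no other coding of the past avoids this cost.

The hard instance is simple. The hidden state is constant and each observation is a weak signal about it. For a target error $\eta$, the instance has $O_d(\eta^{-(d-1)})$ observations, a number that does not grow with $H$.
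\end{discussion}

\subsection{The Memory--Performance Tradeoff}

Say that a POMDP has \emph{span at most} $L\ge1$ if there is a number $\bar v$ such that every prior has an optimal policy $\pi$ with $\alpha^\pi\in[\bar v-L,\bar v]^d$. Every POMDP has span at most $H$.

\begin{theorem}[Optimal loss]\label{thm:val}\leavevmode
\begin{enumerate}
\item[(a)] Every POMDP with $d$ hidden states and span at most $L$ has a stationary controller with at most $N$ states such that $\cL\le CL\,N^{-2/(d-1)}$. In particular,
\[
\cL\le CH\,N^{-2/(d-1)}.
\]
\item[(b)] There is a POMDP with $d$ hidden states in which every clocked controller with at most $N$ states has
\[
\cL\ge c_d\min\{1,H\,N^{-2/(d-1)}\}.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{discussion}
For $\epsilon$ below a constant depending on $d$, the number of bits needed for loss $\epsilon$ is
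\[
\tfrac{d-1}{2}\log_2(H/\epsilon)+O_d(1).
\]
Without normalization, the worst-case gap to $\cV^*$ has order $\min\{H,H^2N^{-2/(d-1)}\}$.

The optimal loss is the \emph{square} of the optimal inference error. This limits any analysis that passes through the inference error. For example, the bound of \cite{CHS} on the normalized loss contains the term $2H\cE$. By Theorem~\ref{thm:inf}(b), making that term smaller than $\epsilon$ can require $\Omega_d((H^3/\epsilon^2)^{(d-1)/2})$ states, whatever representation is used. By Theorem~\ref{thm:val}(a), loss $\epsilon$ itself requires only $(CH/\epsilon)^{(d-1)/2}$.
\end{discussion}

For mixing systems, the span is much smaller than $H$.

\begin{condition}\label{cond}
There are $m_0\ge1$ and $\epsilon_0\in(0,1)$ with the following property. For every fixed sequence of $m_0$ actions and all $x,x'\in\bX$, the law of $(X_{m_0},Y_1^{m_0})$ from $X_0=x$ is at least $\epsilon_0^2$ times its law from $X_0=x'$.
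\end{condition}

This follows from the minorization--majorization condition of \cite{CHS} when the reference action distribution there has full support.

\begin{proposition}\label{prop:mix}
Under Condition~\ref{cond}, the span is at most $2m_0/\epsilon_0^4$. Hence, for every $\gamma$ and $\epsilon\in(0,1)$, some stationary controller with at most $\lceil(Cm_0/(\epsilon_0^4\epsilon))^{(d-1)/2}\rceil$ states has $\cL\le\epsilon$.
\end{proposition}

The proof is in Appendix~\ref{app:mix}. The window of \cite{CHS} has length proportional to $m_0\log(1/\epsilon)$, so its number of states is exponential in $m_0$. The bound above is polynomial in $m_0$ and does not involve $|\bY|$ or $|\bU|$, but it is exponential in $d$.

\subsection{Model-Independent Internal States}

A model-free method such as that of \cite{CHS} fixes $(\bZ,\nu,\varphi)$ first and then learns $\pi$. The next result shows that this order has an exponential cost.

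\begin{theorem}[Model-independent memory]\label{thm:frozen}
There is an absolute constant $c>0$ such that, for every $\gamma\in[1/2,1)$, there is a family of POMDPs with $23$ hidden states, $4$ actions and a common set of $3\lceil\log_2H\rceil+2$ observations for which the following hold.
\begin{enumerate}
\item[(a)] Each member has an optimal stationary controller with $3$ states.
\item[(b)] For every clocked representation with $|\bZ|\le3^{H/12}$, there is a member in which every clocked controller built on that representation has $\cL\ge c$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:frozen}.

\begin{discussion}
A window of length $\lceil H\log(1/\epsilon)\rceil$, initially filled with blanks, holds the whole history until the discount falls below $\epsilon$. It therefore achieves $\cL\le\epsilon$ in every POMDP. For the alphabets above and constant $\epsilon$, it uses $O(H\log\log H)$ bits. So no model-independent memory improves on the window by more than a factor $O(\log\log H)$ in bits. In contrast, a memory fitted to the model needs $O(\log H)$ bits in every POMDP with $23$ hidden states.
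\end{discussion}

\section{A Lower Bound for Streaming Summation}

Let $\xi_1,\dots,\xi_T$ be independent and uniform on $Q=[-1,1]^k$, and let $S=\xi_1+\dots+\xi_T$. An \emph{$N$-state algorithm} keeps a state $Z_t$ in a set of size $N$. The state $Z_0$ is independent of the inputs, and $Z_t$ is drawn from a kernel that depends on $(t,Z_{t-1},\xi_t)$. The output $\hat S$ is drawn from a kernel that depends on $Z_T$.

\begin{theorem}[Streaming summation]\label{thm:sum}
For every $k\ge1$ there are $p_k,\eta_k,c_k'\in(0,1)$ such that the following holds for all $T\ge1$ and $\eta\in(0,\eta_k]$. If an $N$-state algorithm satisfies $\bP(|\hat S-S|>\eta\sqrt T)\le p_k$, then
\[
N\ge c_k'\,(\sqrt T/\eta)^k.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sum}. The order is attained by keeping the partial sum on a grid of mesh proportional to $\eta$, with unbiased random rounding.

\begin{discussion}
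The final answer carries only about $k\log(1/\eta)$ bits, so the factor $T^{k/2}$ has to come from the intermediate steps. We consider the smallest cost-to-go over all memory states, as a function of the current partial sum. It has two properties that conflict. It is a small supersolution of a discrete heat equation, which forces it to be almost flat on a set of volume about $T^{k/2}$. It is also a minimum of $N$ functions, each strongly convex where it is small. Each of these can stay close to a flat function only on a set of diameter about $\eta$. Comparing volumes gives the theorem.
\end{discussion}

\section{Conclusion}
We found the optimal worst-case tradeoffs between memory and inference error, and between memory and reward, with sharp dependence on the horizon. We also showed that attaining them requires an internal state that is fitted to the model.

Our results concern what controllers can represent, and we do not give an algorithm that learns the optimal memory from data. The constants in the lower bounds are not optimized in $d$, and the alphabets of the hard instances grow as the target error shrinks. We also leave open whether a model-independent memory with $\mathrm{polylog}(H)$ bits exists when $d$, $|\bY|$, $|\bU|$ and the accuracy are all fixed.

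\appendix

\section{Analysis of Streaming Summation: Proof of Theorem~\ref{thm:sum}}\label{app:sum}

In this appendix, $c_1,C_1,C_2,\dots$ are positive numbers that depend only on $k$. Set
\[
A=k+2,\quad p=\frac1{270A},\quad p_k=\frac p2,\quad \lambda=\frac pT,\quad \theta=4A\lambda,\quad \rho^2=\frac{2\eta^2T}{p},
\]
and let $\psi(v)=1-\exp(-|v|^2/\rho^2)$. Since $\psi(v)\le\min\{1,|v|^2/\rho^2\}$, the hypothesis of the theorem gives $\bE\psi(S-\hat S)\le p$.

\begin{lemma}[Local strong convexity]\label{lem:convex}
Let $g(v)=\bE\psi(v+W)$ for a random vector $W$. If $g(v)\le1/54$ and $g(v')\le1/54$, then $|v-v'|\le\rho$ and
\[
g\Big(\frac{v+v'}2\Big)\le\frac{g(v)+g(v')}2-\frac{|v-v'|^2}{8\rho^2}.
\]
\end{lemma}

\begin{proof}
The function $s\mapsto\sqrt{1-e^{-s^2}}$ increases on $(0,\infty)$, and its ratio to $s$ decreases. Hence $\sqrt\psi$ is subadditive. By Minkowski's inequality,
\[
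\sqrt{\psi(v-v')}\le\sqrt{g(v)}+\sqrt{g(v')}\le2/\sqrt{54},
\]
which implies $|v-v'|\le\rho$. For $w$ on the segment $[v,v']$, we similarly get $\sqrt{g(w)}\le\sqrt{g(v)}+\sqrt{\psi(w-v)}\le3/\sqrt{54}$. Thus $g\le1/6$ on the segment.

At a point $w$ with $s=|w|^2/\rho^2$, the second derivative of $\psi$ in any unit direction is at least $2\rho^{-2}e^{-s}(1-2s)$. Since $se^{-s}\le1-e^{-s}$, this is at least $(2-6\psi(w))/\rho^2$. Taking expectations, the second derivative of $g$ along the segment is at least $(2-6g)/\rho^2\ge1/\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Starting the algorithm in state $z$ at time $t$, define
\[
g_{t,z}(v)=\bE\big[\psi(v+\xi_{t+1}+\dots+\xi_T-\hat S)\,\big|\,Z_t=z\big],\qquad f_t=\min_zg_{t,z}.
\]
These functions are continuous and take values in $[0,1]$. Let $\xi$ be uniform on $Q$. Since $g_{t,z}(v)=\bE[g_{t+1,Z_{t+1}}(v+\xi_{t+1})|Z_t=z]$, we have
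\begin{equation}\label{eq:super}
f_t(v)\ge\bE f_{t+1}(v+\xi)\quad(0\le t<T),\qquad f_0(0)\le p.
\end{equation}

\textbf{Step 1: Touching with paraboloids.} For $a\in\bR^k$, let
\[
m_t(a)=\min_v\{f_t(v)+\lambda|v-a|^2\},
\]
and let $v_t(a)$ be a minimizer. Define
\[
G_{t,a}(v)=f_{t+1}(v)+\lambda|v-a|^2-m_{t+1}(a)\ge0,\qquad D_t(a)=m_t(a)-m_{t+1}(a)+k\lambda.
\]
Using \eqref{eq:super}, $\bE\xi=0$ and $\bE|\xi|^2\le k$, we obtain
\begin{equation}\label{eq:D}
0\le\bE\,G_{t,a}(v_t(a)+\xi)\le D_t(a).
\end{equation}
Let $B=\{a:|a|\le\sqrt T\}$. For $a\in B$, we have $m_0(a)\le f_0(0)+\lambda T\le2p$ and $m_T(a)\ge0$. Telescoping gives
\begin{equation}\label{eq:m}
\sum_{t<T}D_t(a)\le Ap,\qquad m_t(a)\le Ap\quad(0\le t\le T).
\end{equation}
So there is a time $t<T$ at which the average of $D_t$ over $B$ is at most $A\lambda$. Fix this $t$, and write $v(a)=v_t(a)$ and $G_a=G_{t,a}$. By Markov's inequality, the set $B'=\{a\in B:D_t(a)\le2A\lambda\}$ has at least half the volume of $B$.

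\textbf{Step 2: The contact points are spread out.} Suppose that $a,a'\in B'$ and $\|v(a)-v(a')\|_\infty\le1$. Then $v(a)+Q$ and $v(a')+Q$ contain a common cube $Q'$ of side $1$. By \eqref{eq:D},
\[
\int_{Q'}|G_a-G_{a'}|\le\int_{Q'}(G_a+G_{a'})\le2^{k+2}A\lambda.
\]
The function $G_a-G_{a'}$ is affine with gradient $2\lambda(a'-a)$. Integrating first in the coordinate with the largest slope shows that the left side is at least $\lambda\|a-a'\|_\infty/2$. Hence $\|a-a'\|_\infty\le R:=2^{k+3}A$.

Choose a maximal set $a_1,\dots,a_n\in B'$ with pairwise sup-distances greater than $R$. The cubes of side $2R$ centered at these points cover $B'$, so $n\ge2c_1T^{k/2}$. The points $v(a_i)$ have pairwise sup-distances greater than $1$. Therefore each point of $\bR^k$ lies in at most $2^k$ of the cubes $v(a_i)+Q$.

By \eqref{eq:D} and Markov's inequality, $G_{a_i}\le\theta$ on a subset of $v(a_i)+Q$ of volume at least $2^{k-1}$. Let $E$ be the union of these subsets. Then
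\begin{equation}\label{eq:E}
\mathrm{vol}(E)\ge n/2\ge c_1T^{k/2}.
\end{equation}
By \eqref{eq:m}, $|v(a_i)-a_i|^2\le AT$. Hence $E\subset J^k$, where $J=[-C_1\sqrt T,C_1\sqrt T]$ and $C_1=\sqrt A+2$. Also by \eqref{eq:m},
\begin{equation}\label{eq:small}
f_{t+1}\le Ap+\theta\le5Ap=1/54\quad\text{on }E.
\end{equation}

\textbf{Step 3: The convex envelope is flat on half of $E$.} Let $F(v)=f_{t+1}(v)+\lambda|v|^2$, and let $\Gamma$ be the largest convex function below $F$. Each function $F-G_{a_i}$ is affine and lies below $F$, so it lies below $\Gamma$. Therefore
\begin{equation}\label{eq:contact}
F\le\Gamma+\theta\quad\text{on }E.
\end{equation}
For $\Lambda>0$, call $v\in J^k$ \emph{flat} if
\[
\Gamma(v+se_i)+\Gamma(v-se_i)-2\Gamma(v)\le\Lambda s^2\quad\text{for all }i\le k\text{ and }0<s\le\sqrt T.
\]

Restrict $\Gamma$ to a line that meets $J^k$ and is parallel to $e_i$, and call the restriction $u$. We have $0\le\Gamma(v)\le1+\lambda|v|^2$ and $1=\lambda T/p$, so $0\le u\le C_2\lambda T$ on $3J$. By convexity, the measure $u''$ has mass at most $C_3\lambda\sqrt T$ on $2J$. Moreover,
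\[
u(x+s)+u(x-s)-2u(x)\le s\,u''\big((x-s,x+s)\big).
\]
Now apply the weak-type inequality for the Hardy--Littlewood maximal function to the restriction of $u''$ to $2J$. It shows that the condition in direction $e_i$ fails on a subset of $J$ of length at most $C_4\lambda\sqrt T/\Lambda$. By Fubini's theorem, the points of $J^k$ that are not flat have volume at most $C_5\lambda T^{k/2}/\Lambda$.

Take $\Lambda=2C_5\lambda/c_1$. By \eqref{eq:E}, the set $E'$ of flat points of $E$ has volume at least $c_1T^{k/2}/2$.

\textbf{Step 4: One state covers little of $E'$.} The ratio $\rho^2/T$ and the product $\Lambda\rho^2$ both equal $\eta^2$ times a number that depends only on $k$. So we can choose $\eta_k$ such that $k\rho\le\sqrt T$ and $k\Lambda\rho^2\le1/8$ for all $\eta\le\eta_k$.

Let $v,v'\in E'$ be two points at which the same state $z$ attains the minimum in $f_{t+1}$. Put $h=v'-v$ and $w=(v+v')/2$. By \eqref{eq:small}, Lemma~\ref{lem:convex} applies to $g_{t+1,z}$, and it gives $|h|\le\rho$. Together with the convexity of $|\cdot|^2$ and \eqref{eq:contact}, it also gives
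\begin{equation}\label{eq:up}
\Gamma(w)\le g_{t+1,z}(w)+\lambda|w|^2\le\frac{\Gamma(v)+\Gamma(v')}2+\theta-\frac{|h|^2}{8\rho^2}.
\end{equation}
Let $\tilde\Gamma\ge0$ be $\Gamma$ minus a supporting affine function at $v$. Since $v$ is flat, $\tilde\Gamma(v+se_i)\le\Lambda s^2$ for $|s|\le\sqrt T$. By convexity,
\[
\tilde\Gamma(v')\le\frac1k\sum_{i=1}^k\tilde\Gamma(v+kh_ie_i)\le k\Lambda|h|^2.
\]
It follows that
\[
\frac{\Gamma(v)+\Gamma(v')}2-\Gamma(w)=\frac{\tilde\Gamma(v')}2-\tilde\Gamma(w)\le\frac{k\Lambda|h|^2}2\le\frac{|h|^2}{16\rho^2}.
\]
Comparing with \eqref{eq:up}, we get $|h|^2\le16\rho^2\theta=128A\eta^2$.

Thus $E'$ is covered by $N$ sets of diameter at most $\sqrt{128A}\,\eta$. Since $\mathrm{vol}(E')\ge c_1T^{k/2}/2$, the theorem follows.
\end{proof}

\section{Lower Bounds: Proofs of Theorems~\ref{thm:inf}(b) and~\ref{thm:val}(b)}\label{app:lower}

Let $k=d-1$ and $\beta=H^{-1/2}$, and fix an integer $M\ge1$. Divide $Q$ into $M^k$ equal cubes, and let $\bY$ be the set of their centers. The hidden state $X$ is uniform on $\{0,1,\dots,k\}$ and never changes. The observation channel is
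\[
\Phi(y|0)=M^{-k},\qquad\Phi(y|i)=M^{-k}e^{\beta y_i-\zeta}\quad(1\le i\le k),
\]
where $\zeta$ is the normalizing constant. By Jensen's inequality and Hoeffding's lemma, $0\le\zeta\le\beta^2/2$. The action set is arbitrary for now. Under every policy,
\begin{equation}\label{eq:odds}
\log\frac{b_t(i)}{b_t(0)}=\beta\,(Y_0+\dots+Y_t)_i-(t+1)\zeta.
\end{equation}

\begin{lemma}\label{lem:red}
There is $a_d\in(0,1)$, depending only on $d$, such that the following holds for $0<\eta\le a_d$ and $M\ge1/\eta$. If a clocked controller with $N$ states and a clocked decoder have $\cE\le\eta$ in this POMDP, then $N\ge a_d(\sqrt H/\eta)^k$.
\end{lemma}

\begin{proof}
Let $T_0=\lceil H\rceil$. Since $H\ge2$, we have $\gamma^{T_0}\in[1/8,1/e]$. So the times in $[T_0,2T_0)$ carry weight $\gamma^{T_0}(1-\gamma^{T_0})\ge1/10$ in $\cE$. Fix such a time $T$ with $\bE\|b_T-\hat b_T\|_\TV\le10\eta$. Note that $H\le T$ and $T+1\le3H$.

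From now on, condition on $X=0$, which has probability $1/d$. The observations are then independent and uniform. We realize $Y_{t-1}$ as the center of the small cube that contains $\xi_t$. Averaging out the actions, $Z_0,\dots,Z_T$ are the states of an $N$-state algorithm with inputs $\xi_1,\dots,\xi_T$. Define
\[
\hat S_i=\frac1\beta\Big(\log\frac{\hat b_T(i)}{\hat b_T(0)}+(T+1)\zeta\Big)-(Y_T)_i,
\]
with $\hat S=0$ if $\hat b_T$ has a zero entry. This is a valid randomized output, because $Y_T$ is independent of the past.

Let $S'=Y_0+\dots+Y_{T-1}$. The vectors $\xi_t-Y_{t-1}$ are independent and centered, with second moments at most $k/M^2$. By Markov's inequality, each of the following fails with probability at most $p_k/3$:
\[
\|b_T-\hat b_T\|_\TV\le\frac{30d\eta}{p_k},\qquad|S'+Y_T|^2\le\frac{3k(T+1)}{p_k},\qquad|S-S'|^2\le\frac{3kT\eta^2}{p_k}.
\]
Suppose that all three hold. By the second and \eqref{eq:odds}, every entry of $b_T$ is at least a positive number depending only on $d$. If $a_d$ is small enough, the first then gives $|\log\hat b_T(x)-\log b_T(x)|=O_d(\eta)$ for all $x$. By \eqref{eq:odds}, $|\hat S-S'|=O_d(\eta\sqrt H)$. With the third, $|\hat S-S|\le C_d\eta\sqrt T$ for some $C_d$ depending only on $d$. Apply Theorem~\ref{thm:sum} with $C_d\eta$ in place of $\eta$, and decrease $a_d$ as needed.
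\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}(b)]
Take $\eta=\frac12a_d\min\{1,\sqrt H N^{-1/k}\}$ and $M=\lceil1/\eta\rceil$. Then $a_d(\sqrt H/\eta)^k>N$, so Lemma~\ref{lem:red} forces $\cE>\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}(b)]
Keep the same $\eta$ and $M$. Let $\bU\subset\Sigma(\bX)$ be a finite $(\eta/\sqrt d)$-net in the Euclidean norm, and let $r(x,u)=1-\frac12|e_x-u|^2\in[0,1]$. The expected reward of $u$ at belief $b$ is $\frac12(1+|b|^2-|b-u|^2)$. Actions do not affect beliefs, so
\[
\cL=\frac{1-\gamma}2\sum_{t\ge0}\gamma^t\,\bE\Big[|b_t-U_t|^2-\min_{u\in\bU}|b_t-u|^2\Big].
\]
The action kernel is itself a decoder, so its inference error exceeds $\eta$. Since $|b-u|\ge2\|b-u\|_\TV/\sqrt d$, Jensen's inequality gives $\cL\ge\frac12(4\eta^2/d-\eta^2/d)\ge\eta^2/d$.
\end{proof}

\section{Upper Bounds: Proofs of Theorems~\ref{thm:inf}(a) and~\ref{thm:val}(a)}\label{app:upper}

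We again write $k=d-1$.

\subsection{Randomized Rounding of the Filter}

\begin{lemma}\label{lem:round}
There is an absolute constant $C_0$ such that the following holds for each $\delta\in(0,1]$. There are at most $(C_0/\delta)^{k/2}$ distributions $q_z\in\Sigma(\bX)$, all of full support, such that each $q\in\Sigma(\bX)$ has a distribution $w_q$ on the indices $z$ with
\[
\sum_zw_q(z)\,\KL(b\|q_z)\le\KL(b\|q)+\delta\quad\text{for all }b\in\Sigma(\bX).
\]
\end{lemma}

\begin{proof}
Let $R=2\sqrt{d/\delta}$. To each $b$, associate the integer vector $z$ with $z_x=\lfloor R\sqrt{b(x)}\rfloor+1$. Put $\tilde q(x)=z_x^2/R^2$, and let $q_z$ be $\tilde q$ normalized. Then $0\le\tilde q-b\le2\sqrt{\tilde q}/R$. Using $\log s\le s-1$ twice,
\[
\KL(b\|q_z)=\sum_xb(x)\log\frac{b(x)}{\tilde q(x)}+\log\sum_x\tilde q(x)\le\sum_x\frac{(b(x)-\tilde q(x))^2}{\tilde q(x)}\le\frac{4d}{R^2}=\delta.
\]
The cubes $\prod_x[z_x-1,z_x)$ that occur are disjoint and meet the sphere of radius $R$. They therefore lie between the spheres of radii $R\pm\sqrt d$. The unit ball of $\bR^d$ has volume at most $(2\pi e/d)^{d/2}$, so the number of cubes is at most
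\[
(2\pi e/d)^{d/2}\cdot2d^{3/2}(3R/2)^k=2d(2\pi e)^{d/2}(9/\delta)^{k/2}\le(C_0/\delta)^{k/2}.
\]

Now fix $q$, and consider the matrix game with payoff $\log(q(x)/q_z(x))$, where $x$ ranges over the support of $q$. Against a mixed strategy $b$, the payoff of $z$ is $\KL(b\|q_z)-\KL(b\|q)$, and some $z$ makes this at most $\delta$. The minimax theorem gives $w_q$. If $b$ is not supported in the support of $q$, the claimed inequality is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}(a)]
Let $\delta=C_0N^{-2/k}$. If $\delta>1$, the claim follows from $\cE\le1$. Otherwise, let $\bZ$ index the distributions of Lemma~\ref{lem:round}. Write $b\cP_u=\sum_xb(x)\cP(\cdot|x,u)$, and define
\[
Z_0\sim w_\vartheta,\qquad\hat b_t(x)\propto q_{Z_t}(x)\Phi(Y_t|x),\qquad Z_{t+1}\sim w_{\hat b_t\cP_{U_t}}.
\]
The decoder is well defined almost surely, because each $q_z$ has full support.

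Let $\bar b_0=\vartheta$ and $\bar b_{t+1}=b_t\cP_{U_t}$. Internal states are generated from the history and independent randomness. Hence conditioning on them does not change the laws $\bar b_t$ and $b_t$ of $X_t$ before and after $Y_t$ is seen. The chain rule for relative entropy, applied to $(X_t,Y_t)$, gives
\[
\bE\,\KL(b_t\|\hat b_t)\le\bE\,\KL(\bar b_t\|q_{Z_t}).
\]
Lemma~\ref{lem:round} and the data processing inequality give
\[
\bE\,\KL(\bar b_{t+1}\|q_{Z_{t+1}})\le\bE\,\KL(b_t\cP_{U_t}\|\hat b_t\cP_{U_t})+\delta\le\bE\,\KL(b_t\|\hat b_t)+\delta.
\]
Since $\bE\,\KL(\vartheta\|q_{Z_0})\le\delta$, induction yields $\bE\,\KL(b_t\|\hat b_t)\le(t+1)\delta$. Finally, $(1-\gamma)\sum_t\gamma^t(t+1)=H$, so Pinsker's and Jensen's inequalities give $\cE\le\sqrt{H\delta/2}$.
\end{proof}

\subsection{Randomized Rounding of Value Vectors}

We use the following theorem of Nasz\'odi, Nazarov and Ryabogin \cite{NNR}. There is an absolute constant $C_*\ge1$ such that, for every convex body $K\subset\bR^d$ with centroid at the origin and every $s\in(0,1/2)$, some polytope $P$ with at most $C_*^ds^{-(d-1)/2}$ vertices satisfies $(1-s)K\subset P\subset K$.

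\begin{proof}[Proof of Theorem~\ref{thm:val}(a)]
Let $s=C_*^4N^{-2/k}$ and $\delta=2Ls$. We show that $\cL\le\delta$. This is trivial if $s\ge1/2$, so assume $s<1/2$. Define
\[
K=\big\{\alpha\in[\bar v-2L,\bar v]^d:\ \langle\alpha,b\rangle\le\cV^*(b)\text{ for all }b\in\Sigma(\bX)\big\}.
\]
This set is compact and convex. It contains $[\bar v-2L,\bar v-L]^d$, and it contains an optimal value vector for every prior.

Apply the cited theorem about the centroid of $K$. Since $d\le2k$, we obtain at most $N$ vectors $\alpha_z\in K$, $z\in\bZ$, whose convex hull is within sup-distance $\delta$ of every point of $K$. Hence
\begin{equation}\label{eq:net}
\max_z\langle\alpha_z,b\rangle\ge\cV^*(b)-\delta\quad\text{for all }b\in\Sigma(\bX).
\end{equation}
For a rule $\sigma:y\mapsto(u_y,z_y)$ from $\bY$ to $\bU\times\bZ$, put
\[
B_\sigma(x)=\sum_y\Phi(y|x)\Big[r(x,u_y)+\gamma\sum_{x'}\cP(x'|x,u_y)\,\alpha_{z_y}(x')\Big].
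\]
The Bellman equation for $\cV^*$ and \eqref{eq:net} give, for all $b$ and $z$,
\[
\max_\sigma\langle B_\sigma,b\rangle\ge\cV^*(b)-\gamma\delta\ge\langle\alpha_z,b\rangle-\gamma\delta.
\]
By the minimax theorem, each $z$ has a distribution $\mu_z$ over rules such that
\begin{equation}\label{eq:selfgen}
\sum_\sigma\mu_z(\sigma)B_\sigma\ge\alpha_z-\gamma\delta\mathbf 1.
\end{equation}

In state $z$, on observing $y$, let the controller draw $\sigma\sim\mu_z$, play $u_y$ and move to $z_y$. The joint law of the action and the next state factors as $\pi(u|y,z)\varphi(z'|z,y,u)$, so this is a stationary controller. Iterating \eqref{eq:selfgen} shows that its value vector from state $z$ is at least $\alpha_z-\frac{\gamma\delta}{1-\gamma}\mathbf 1$. Start it from the maximizer in \eqref{eq:net} for $b=\vartheta$. Its value is then at least $\cV^*(\vartheta)-\delta/(1-\gamma)$.
\end{proof}

\section{Span under Minorization: Proof of Proposition~\ref{prop:mix}}\label{app:mix}

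The argument is in the spirit of \cite{HCA}. Write $m=m_0$ and $\kappa=\epsilon_0^2$.

First consider only policies that ignore $Y_0$. Let $\bar v$ be the largest entry of any of their value vectors. The continuation of such a policy after a fixed history $(Y_1^m,U_0^{m-1})$ is again of this type. So its value vector can be written as
\[
\alpha(x)=R(x)+\gamma^m(\bar v-\Delta(x)).
\]
Here $R(x)\in[0,m]$ is the expected reward of the first $m$ steps, and $\Delta(x)$ is the expectation from $X_0=x$ of a fixed nonnegative function of $(X_m,Y_1^m,U_0^{m-1})$.

Multiplying the inequality of Condition~\ref{cond} by the action probabilities gives $\Delta(x)\le\Delta(x')/\kappa$ for all $x,x'$. Consequently,
\begin{equation}\label{eq:harnack}
\bar v-\alpha(x)\le\frac{(1-\gamma^m)\bar v+\gamma^m\Delta(x')}{\kappa}\le\frac{\bar v-\alpha(x')+m}{\kappa}.
\end{equation}
Apply \eqref{eq:harnack} to a policy that attains $\bar v$ at some $x'$. All entries of its value vector are at least $\bar v-m/\kappa$. Hence a policy of this type that is best for some prior has at least one entry $\alpha(x')\ge\bar v-m/\kappa$. Applying \eqref{eq:harnack} again, its value vector lies in $[\bar v-2m/\kappa^2,\bar v]^d$.

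An unrestricted optimal policy observes $Y_0=y$ and then follows a policy of the above type that is best for the posterior. (If $y$ has probability zero, use any distribution in place of the posterior.) Call the value vector of that policy $\alpha_y$. The value vector of the unrestricted policy is $x\mapsto\sum_y\Phi(y|x)\alpha_y(x)$, which lies in the same cube. This bounds the span, and the second claim follows from Theorem~\ref{thm:val}(a). \qed

\section{Model-Independent Memory: Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}

The hidden state will compute a product in a nonabelian group, as in \cite{Bar}. The counting step is the standard argument for the index problem \cite{KNR}.

\textbf{The family.} Let $m=\lceil\log_2H\rceil$ and $n=2^m\in[H,2H)$. There is one POMDP for each $w\in\{0,1\}^m$, and $|w|$ denotes the number of ones in $w$. The actions are \emph{wait} and the three elements of $\bF_3$. The hidden states are as follows.
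\begin{itemize}
\item There are $18$ \emph{running} states $(s,\sigma,a)\in\bF_3\times\{0,1\}\times\bF_3$. Such a state emits $(j,a)$, where $j$ is uniform on $\{j\le m:w_j=\sigma\}$. Let $s^+=(-1)^\sigma s+a$. Under \emph{wait}, the next state is $(s^+,\sigma',a')$ with probability $\gamma$, and the query state $s^+$ otherwise. Here $\sigma'$ is Bernoulli with mean $|w|/m$ and $a'$ is uniform, independently. Any other action leads to \emph{lose}.
\item There are $3$ \emph{query} states $s\in\bF_3$, which emit the symbol ``?''. The action $s$ leads to \emph{win}, and any other action leads to \emph{lose}.
\item The states \emph{win} and \emph{lose} are absorbing and emit $\bot$. The reward is $1$ in \emph{win} and $0$ in every other state.
\end{itemize}
The initial state is $(0,\sigma',a')$, with $\sigma'$ and $a'$ as above. A running state whose set of indices $j$ is empty is never visited, and it may emit anything.

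Under waiting, the query arrives at a time $\tau$ with $\bP(\tau=t)=(1-\gamma)\gamma^{t-1}$, $t\ge1$. Given $\tau=t$, the observations $(j_1,a_1),\dots,(j_t,a_t)$ before the query are independent and uniform, \emph{whatever $w$ is}. The correct answer is
\[
s_t^w=\sum_{i=1}^ta_i\,(-1)^{\langle w,P_t-P_i\rangle},\qquad P_i=e_{j_1}+\dots+e_{j_i}\in\bF_2^m.
\]
A controller that knows $w$ can store $s$ and always win. This proves part (a).

\textbf{The answers have large joint entropy.} Fix $t\ge n$, and let $\mathsf{Ent}$ denote Shannon entropy. The $n$ characters $w\mapsto(-1)^{\langle w,P\rangle}$ are linearly independent over $\bF_3$, since their matrix has square $nI$ and $3\nmid n$. So, given $j_1,\dots,j_t$, the vector $(s_t^w)_w$ is uniform on a subspace of dimension $R_t=|\{P_1,\dots,P_t\}|$. Thus $\mathsf{Ent}((s_t^w)_w)\ge\bE[R_n]\log3$.

The walk $P_i$ returns to its starting point after $l$ steps with probability $n^{-1}\sum_w(1-2|w|/m)^l$. Since $n$ is even, the sum of these probabilities over $0\le l<n$ is at most
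\[
1+\frac1n\sum_{w\ne0}\frac m{2|w|}\le1+\frac1n\sum_w\frac m{|w|+1}\le3.
\]
Hence the expected number of pairs $(i,i')\in\{1,\dots,n\}^2$ with $P_i=P_{i'}$ is at most $6n$. By the Cauchy--Schwarz and Jensen inequalities, $\bE[R_n]\ge n/6$.

\textbf{Proof of part (b).} Let $Z_t$ be the internal state after $t$ running steps when every action is \emph{wait}. Its joint law with the observations does not depend on $w$. Since $|\bZ|\le3^{n/12}$,
\[
\frac1n\sum_w\mathsf{Ent}(s_t^w|Z_t)\ge\frac{\mathsf{Ent}((s_t^w)_w)-\log|\bZ|}n\ge\frac{\log3}{12}.
\]
Let $\varepsilon_{t,w}$ be the smallest probability of error in guessing $s_t^w$ from $Z_t$. By Fano's inequality and concavity, $n^{-1}\sum_w\varepsilon_{t,w}\ge c_0$ for an absolute constant $c_0>0$.

A controller wins only if it waits at every running step and then answers correctly. So in the POMDP $w$, given $\tau=t$, every controller built on the representation wins with probability at most $1-\varepsilon_{t,w}$. A win has normalized value $\gamma^{t+1}$. The loss is therefore at least
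\[
\cL_w=\sum_{t=n}^{2n-1}(1-\gamma)\gamma^{2t}\varepsilon_{t,w}.
\]
Since $H\le n<2H$ and $\gamma^H\ge1/4$, the average of $\cL_w$ over $w$ is at least $c_0\,n(1-\gamma)\gamma^{4n}\ge4^{-8}c_0$. Some $w$ does at least as badly as the average. \qed

\end{document}
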